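\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}[1]{\underline{\textbf{#1}}}

\begin{document}
\title{\bf\large On the Collapse of Solutions to the Inverse Flow Matching Problem\\in Even and Odd Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-10mm}\begin{abstract}
The inverse flow matching (FM) problem asks for a transport plan with a given probability path and velocity field. Distillation methods solve it to obtain one-step generators. This paper determines how little randomness an exact solution can have. In every dimension $D\ge2$, each plan with a continuous, exponentially decaying density has the same path and field as a plan carried by the graphs of countably many maps. These maps can be chosen Lipschitz if and only if $D$ is even. For independent Gaussians and $D\ge3$, two maps suffice. On the positive side, every solution preserves well-separated modes in general position, and the solution is unique for a Baire-generic integrable density.
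\end{abstract}

\vspace{2mm}We ask whether an exact solution of the inverse flow matching problem must retain the conditional randomness of the original plan. Call a probability distribution $\pi$ on $\R^D\times\R^D$ \textit{regular} if it has a lower semicontinuous (for example, continuous) density $f$ with
$$\exists\, C,c>0:\quad f(z)\le Ce^{-c|z|}\quad\text{for all }z.$$
Nondegenerate Gaussians and their finite mixtures are regular. Our main result (Theorems~\ref{thm:even}--\ref{thm:all}) is that for $D\ge2$ \textit{every} regular plan admits a \textit{collapsed} solution, in which each input has only countably many possible outputs. In even dimensions the outputs can be rigid motions of the input. In odd dimensions they cannot depend on it in a Lipschitz or differentiable way. Theorems~\ref{thm:modes} and~\ref{thm:generic} give the limits of this phenomenon.

We first fix notation for the \key{forward problem} \cite{liu}. Let $\mathcal P_{\rm exp}(\R^D)$ be the set of distributions with a finite exponential moment. For $p_0,p_1\in\mathcal P_{\rm exp}(\R^D)$, let $\Pi(p_0,p_1)$ be the set of plans with these marginals. To $(X_0,X_1)\sim\pi\in\Pi(p_0,p_1)$, FM assigns
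$$X_t=(1-t)X_0+tX_1,\qquad p^\pi_t=\mathrm{Law}(X_t),\qquad v^\pi_t(x)=\E[X_1-X_0\,|\,X_t=x].$$

A \textit{solution} of the \key{inverse problem} for $\pi$ is a plan $\pi'\in\Pi(p_0,p_1)$ such that, for each $t\in[0,1]$, we have $p_t^{\pi'}=p_t^\pi$, and $v_t^{\pi'}=v_t^\pi$ holds $p_t^\pi$-almost everywhere. Inverse distillation \cite{ibmd} trains a generator of $X_1$ from $X_0$ and extra noise by solving a noisy version of this problem. Korotin and Pammer \cite[Theorem 1]{kp} proved that for $D=1$ the path $\{p^\pi_t\}$ alone determines $\pi$. They also proved uniqueness within the Gaussian class, and asked what happens in general.

R.~Zhang and Zheng \cite{zz} showed that for $D\ge2$ a density bounded below on a ball has small smooth perturbations with the same path and field; Y.~Zhang \cite[Appendix A.2]{yz} found the same perturbation for independent Gaussians. The paper \cite{zz} also characterizes the identifiable Gaussian plans with a nondegenerate marginal and proves uniqueness when a marginal is discrete. Closest to our work is its observation that two independent standard Gaussians in the plane can be imitated by $X_1=\pm X_0^\perp$ with a random sign. A similar pair of opposite rotations occurs in Brenier's generalized Euler flows in a disc \cite{brenier,bfs}. That example relies on rotational symmetry, whereas our main result assumes none.

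All constructions below preserve the following relation. Write $z=(x,y)$ and $\zeta=(\xi,\eta)$ for points of $\R^D\times\R^D$, identify densities with measures, and put
$$\hat\mu(\zeta)=\int e^{i\zeta\cdot z}d\mu(z),\qquad \Gamma=\{(a\xi,b\xi):a,b\in\R,\ \xi\in\R^D\}.$$
For finite signed measures with finite $k$-th moments, write $\mu\sim_k\nu$ if $\hat\mu-\hat\nu$ and its derivatives of order at most $k$ vanish on $\Gamma$. Equivalently, for each polynomial $P$ of degree at most $k$, the measures $P\mu$ and $P\nu$ have the same image under every map $(x,y)\mapsto ax+by$. In particular, $\mu$ and $\nu$ have the same marginals.

Thus a plan $\pi'\sim_1\pi$ is a solution. If $\pi'\sim_k\pi$, then all conditional moments of $(X_0,X_1)$ given $X_t$ agree up to order $k$. By convolution, the same holds for every interpolant $a_tX_0+b_tX_1+c_tZ$ with scalar coefficients and independent Gaussian $Z$, so the constructions also apply to unconditional bridge matching.

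The relation $\sim_k$ is preserved by translations, by the maps $(x,y)\mapsto(Ax,\pm Ay)$ with $A$ linear, and by convolution with a compactly supported density. It also passes to countable sums of positive measures with finite total $k$-th moment, and to weak limits of plans with fixed marginals, by uniform integrability.

\begin{lemma}\label{lem:dec}
An integrable lower semicontinuous function $f:\R^{2D}\to[0,\infty]$ is almost everywhere a countable sum of positive multiples of indicators of open axis-parallel cubes. The same holds with open balls.
\end{lemma}
\begin{proof}
On each half-open dyadic cube of side $2^{-n}$, let $f_n$ be the infimum of $f$ over that cube. Then $f_n\uparrow f$, so $f=f_0+\sum_n(f_{n+1}-f_n)$. By Vitali's theorem, each cube is a countable disjoint union of balls up to a null set.
\end{proof}

We begin with \key{even dimensions}. Let $\omega_B$ be the uniform probability density on an open ball $B\subset\R^{2D}$, and let $\omega$ be the one on the unit ball. For an antisymmetric $D\times D$ matrix $J$ of operator norm at most $1$, set
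$$K=\begin{pmatrix}0&J^\top\\ J&0\end{pmatrix},\qquad q(\zeta)=\zeta\cdot K\zeta=2\,\eta\cdot J\xi .$$
Then $I\pm K\succeq0$, and $q=0$ on $\Gamma$. A compactly supported radial density $\rho$ has $\hat\rho(\zeta)=\Phi(|\zeta|^2)$ with $\Phi$ entire. Its images $\rho_\pm$ under $(I\pm K)^{1/2}$ satisfy
\begin{equation}\label{eq:rot}
\hat\rho_\pm(\zeta)=\Phi\big(|\zeta|^2\pm q(\zeta)\big).
\end{equation}

\begin{theorem}[On the Collapse to Rigid Motions]\label{thm:even}
Define $J$ by $Je_{2i-1}=e_{2i}$ and $Je_{2i}=-e_{2i-1}$ for $2i\le D$, and by $Je_D=0$ if $D$ is odd. For every regular plan $\pi$ and every $k\ge1$ there is a plan $\pi'\sim_k\pi$ under which the first $2\lfloor D/2\rfloor$ coordinates of $X_1-JX_0$ take countably many values. In particular, for even $D$,
$$X_1=JX_0+W,\qquad\text{where $W$ takes countably many values.}$$
\end{theorem}
\begin{proof}
Let $L$ be the subspace on which the first $2\lfloor D/2\rfloor$ coordinates of $y-Jx$ vanish. It contains the range of $I+K$, because $(y+Jx)-J(x+J^\top y)=(I-JJ^\top)y$. Take a probability density $\rho(z)=R_0(|z|^2)$ with $R_0$ smooth and zero on $[1/2,\infty)$. Then $\rho_+$ is carried by $L$.

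We show that $\rho_+$ is equivalent to a smooth function. Put $R_{j+1}(s)=-\frac14\int_s^\infty R_j$ and $\rho_j(z)=R_j(|z|^2)$. From $\nabla\rho_{j+1}=\frac12z\rho_j$ we get by induction $\hat\rho_j(\zeta)=\Phi^{(j)}(|\zeta|^2)$. Hence the real function
$$g=\sum_{j=0}^k\frac1{j!}\,(-2\nabla_y\cdot J\nabla_x)^j\rho_j\qquad\text{has}\qquad \hat g=\sum_{j=0}^k\frac{q^j}{j!}\,\Phi^{(j)}(|\zeta|^2).$$
By \eqref{eq:rot} and Taylor's formula, $\hat\rho_+-\hat g$ is $q^{k+1}$ times a smooth function. So $\rho_+\sim_k g$. Since $g$ is smooth and compactly supported in the open unit ball, there is $\alpha\in(0,1)$ with $\omega-\alpha g\ge0$. We obtain
\begin{equation}\label{eq:step}
\omega\sim_k\alpha\rho_++(\omega-\alpha g),
\end{equation}
where the last term is nonnegative, lower semicontinuous and of mass $1-\alpha$.

Decompose the density of $\pi$ into balls by Lemma~\ref{lem:dec}, and apply a translated and dilated copy of \eqref{eq:step} to each. This gives $\pi\sim_k\sigma_1+f_1$. Here $\sigma_1\ge0$ is carried by countably many translates of $L$, and $f_1\ge0$ is lower semicontinuous of mass $1-\alpha$. Repeating this with the remainder gives
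$$\pi\sim_k\sigma_1+\dots+\sigma_n+f_n,\qquad \textstyle\int f_n=(1-\alpha)^n.$$
The marginals of $f_n$ are dominated by $p_0$ and $p_1$, so its absolute moments of order at most $k$ tend to zero. Hence $\pi'=\sum_n\sigma_n$ has the required properties.
\end{proof}

So learning conditional covariances, or any fixed number of higher moments, does not prevent the collapse. In \key{odd dimensions} the theorem leaves one coordinate of $X_1$ unconstrained. For Lipschitz generators this is unavoidable, even if only the path $\{p_t^\pi\}$ is prescribed.

\begin{theorem}[On the Obstruction in Odd Dimensions]\label{thm:odd}
Let $D$ be odd, let $\pi$ be regular, and let $\pi'$ be a plan with $p_t^{\pi'}=p_t^\pi$ for all $t\in[0,1]$. Then $\pi'$ gives zero mass to the image of every locally Lipschitz map $\R^D\to\R^{2D}$, and to the graph of every almost everywhere differentiable map $\R^D\to\R^D$.
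\end{theorem}
\begin{proof}
For each $\xi$, apply the one-dimensional theorem of \cite{kp} to the pair $(\xi\cdot X_0,\xi\cdot X_1)$. It shows that $\hat\pi'=\hat\pi$ on $\Gamma$. Thus $\pi$ and $\pi'$ have the same image under $P_{a,b}(x,y)=ax+by$ for all real $a,b$, including those of opposite signs. If $a^2+b^2=1$, this image has density at most $M=\int_{\R^D}Ce^{-c|w|}dw$. In particular, $\pi'(A)\le\mathrm{const}\cdot(\operatorname{diam}A)^D$ for Borel $A$, so $\pi'$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^D$.

Let $\Sigma\subset\R^{2D}$ be a $D$-dimensional $C^1$ submanifold and let $z\in\Sigma$. Write the tangent space at $z$ as $\{(Aw,Bw):w\in\R^D\}$. As $D$ is odd, $\det(aA+bB)$ is an odd continuous function on the unit circle, so it vanishes at some $(a,b)$. The corresponding $P_{a,b}$ sends $\Sigma\cap B(z,r)$ into the $o(r)$-neighborhood of a $(D-1)$-dimensional disc of radius $r$. Therefore
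$$\pi'\big(\Sigma\cap B(z,r)\big)\le M\cdot o(r^D)\qquad(r\to0).$$
This holds at every $z\in\Sigma$, and Lebesgue's differentiation theorem on $\Sigma$ gives $\pi'(\Sigma)=0$.

A Lipschitz image of a subset of $\R^D$ is covered by countably many such submanifolds up to an $\mathcal H^D$-null set \cite[3.2.29]{federer}. This proves the first claim. An almost everywhere differentiable map is Lipschitz on each of countably many sets covering almost all of $\R^D$ \cite[3.1.8]{federer}. Since $p_0$ has a density, the second claim follows.
\end{proof}

The two theorems determine the smallest latent dimension of an exact generator. Consider solutions of the form $\mathrm{Law}(G_N(Z))$, where $G_1,G_2,\ldots:\R^m\to\R^{2D}$ are locally Lipschitz and $(N,Z)$ is any random element of $\mathbb N\times\R^m$. We must have $m\ge D$, because $p_0$ has a density. Hence for every regular plan the least possible value is
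$$m=D\quad\text{if $D$ is even},\qquad m=D+1\quad\text{if $D$ is odd}.$$

We next show that for $D\ge3$ the obstruction disappears when \key{rough maps} are allowed. The proof uses convex integration in its Baire category form, a method we take from the theory of differential inclusions \cite{dm,dls}. The oscillations are produced by squares of John's operators \cite{john}, which are also the operators behind the perturbations in \cite{zz,yz}. The following lemma will control the dimension of the solution.

\begin{lemma}\label{lem:dim}
Let $D\ge3$ and $\eps\in(0,1)$. There is a constant $C_\eps$ such that, for each $\delta\in(0,1)$, some probability measure $\tilde\omega\sim_1\omega$ gives mass at least $1-\eps$ to a union of at most $C_\eps\delta^{-D}$ balls of radius $\delta$. It is supported in $B(0,2)$.
\end{lemma}
\begin{proof}
Fix $i\ne j$ and use \eqref{eq:rot} with $\rho=\omega$ and $J=(1-\delta)(e_je_i^\top-e_ie_j^\top)$. The terms linear in $q$ cancel, so $\omega\sim_1\frac12(\omega_++\omega_-)$. Each $\omega_\pm$ is uniform on an ellipsoid. In the coordinates $x_i,x_j,y_i,y_j$ its semi-axes are $\sqrt\delta$ and $\sqrt{2-\delta}$, each twice. Its other semi-axes equal $1$.

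Let $A_{ij}$ multiply these four coordinates by $\sqrt\delta$ and fix the others. The preimage $E$ of either ellipsoid under $A_{ij}$ contains the unit ball and has at most $2/\delta$ times its volume. By convexity, the cubes of a grid of diameter $\tau$ that lie in $E$ cover $(1-\tau)E$. A number of disjoint balls depending only on $\tau$ and $D$ fills a fraction $1-\tau$ of each cube. Choosing $\tau$ small in terms of $\eps$ and $D$, we get
$$\omega\sim_1\sum_{l\le C'/\delta}c_l\,(A_{ij})_\#\omega_{B_l}+\nu .$$
Here $c_l\ge0$, the balls $B_l$ have radius at most $1$, the measure $\nu\ge0$ has mass at most $\eps/D$, and $C'$ does not depend on $\delta$.

Apply this successively for $(i,j)=(1,2),(2,3),\dots,(D,1)$, each time to all the measures $\omega_{B_l}$ produced by the previous step. The remainders have total mass at most $\eps$. Each index occurs twice, so $A_{12}A_{23}\cdots A_{D1}=\delta I$. The other terms therefore live on at most $(C'/\delta)^D$ balls of radius $\delta$. The resulting measure has the marginals of $\omega$, which bounds its support.
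\end{proof}

\begin{theorem}[On Two-Valued Solutions for Symmetric Plans]\label{thm:two}
Let $D\ge3$ and $\Omega=U\times V$, where $U,V\subset\R^D$ are open and $V=-V$ is convex. Let $\pi\in\Pi(p_0,p_1)$ have a density $f$ that is continuous and positive on $\Omega$, zero elsewhere, and even in $y$. Then there is a Borel map $T:\R^D\to\R^D$ such that
$$\mathrm{Law}\big(X_0,\,S\,T(X_0)\big)\sim_1\pi,$$
where $X_0\sim p_0$ and $S$ is an independent uniform sign. Moreover, $T$ can be chosen so that this law is carried by a set of Hausdorff dimension $D$.
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the set of densities $g=f+h$ that are positive on $\Omega$, where $h\in C_c^\infty(\Omega)$ is even in $y$ and $h\sim_10$. Let $\mathcal X$ be the weak closure of $\mathcal G$ in $\Pi(p_0,p_1)$. It is a nonempty compact metrizable space. Each $\sigma\in\mathcal X$ is even in $y$ and satisfies $\sigma\sim_1\pi$. We show that a generic element of $\mathcal X$ has the required form.

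\smallskip\textit{Step 1: oscillations that preserve the FM data.} Let $\phi$ be a smooth even probability density on $\R^D$ supported in $B(0,r)$. For $w$ with $\overline B(w,r)\subset V$, define
$$\phi_w(y)=\frac{\phi(y-w)+\phi(y+w)}2,\qquad \psi_w(y)=\frac12\int_{-1}^1(1-|\tau|)\,\phi(y-\tau w)\,d\tau .$$
Both functions are even and belong to $C_c^\infty(V)$. Integration by parts in $\tau$ gives $(w\cdot\nabla)^2\psi_w=\phi_w-\phi$.

Take two such points $w,w'$. Since $D\ge3$, there is a unit vector $\theta$ orthogonal to both. Let $b(x,s)$ be smooth, compactly supported in $x\in U$, and $1$-periodic with mean zero in $s$. Let $\beta$ have the same properties and satisfy $\partial_s^2\beta=b$. Set
\begin{gather*}
L_w=(\theta\cdot\nabla_x)(w\cdot\nabla_y)-(w\cdot\nabla_x)(\theta\cdot\nabla_y),\\
h_\lambda=\lambda^{-2}L_w^2\big[\beta(x,\lambda\theta\cdot x)\psi_w(y)\big]-\lambda^{-2}L_{w'}^2\big[\beta(x,\lambda\theta\cdot x)\psi_{w'}(y)\big].
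\end{gather*}
The symbols of $L_w$ and $L_{w'}$ vanish on $\Gamma$, so $h_\lambda\sim_10$. Every term contains exactly two $y$-derivatives, so $h_\lambda$ is even in $y$. Its support lies in a compact subset of $\Omega$ independent of $\lambda$. Finally, $w\cdot\nabla_x$ and $w'\cdot\nabla_x$ annihilate $\theta\cdot x$. Hence, uniformly as $\lambda\to\infty$,
\begin{equation}\label{eq:wave}
h_\lambda(x,y)=b(x,\lambda\theta\cdot x)\big(\phi_w(y)-\phi_{w'}(y)\big)+O(1/\lambda).
\end{equation}
In particular, $h_\lambda\to0$ weakly.

\smallskip\textit{Step 2: almost two-valued plans are dense.} Put
$$d(y,y')=\min\{1,|y-y'|,|y+y'|\},\qquad F(\sigma)=\inf_T\int d\big(y,T(x)\big)\,d\sigma ,$$
where $T$ runs over continuous maps. By Lusin's theorem, Borel maps give the same infimum. The sets $\{F<\eps\}$ are open in $\mathcal X$, and we claim that they are dense. Fix $g\in\mathcal G$ and $\eps>0$. We can write
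\begin{equation}\label{eq:repr}
g(x,y)=\sum_{i=1}^Na_i(x)\phi_{w_i}(y)+R(x,y),
\end{equation}
where $0\le a_i\in C_c^\infty(U)$, $r<\eps$, and $R$ is continuous and positive on $\Omega$ with $\int R<\eps$. Indeed, choose $g_1\in C_c^\infty(\Omega)$, even in $y$, with $0\le g_1<g$ on $\Omega$ and $\int(g-g_1)<\eps$. As $r\to0$, the functions $\int g_1(x,w)\phi_w(y)\,dw$ converge uniformly to $g_1$, with supports in a fixed compact subset of $\Omega$. It remains to fix a small $r$ and replace the integral by a fine Riemann sum.

We now modify $g$, keeping a representation \eqref{eq:repr} with the same $\phi_{w_i}$, until all the overlaps $m_{ij}=\int\min(a_i,a_j)\,dx$, $i\neq j$, are less than $\eps/N^2$. Fix a pair $i<j$, put $a=a_i+a_j$, and let
$$b(x,s)=\chi(x)\Big(a(x)\int_0^{a_i(x)/a(x)}\kappa(s-\tau)\,d\tau-a_i(x)\Big).$$
Here $\chi\in C_c^\infty(\{a>0\})$ takes values in $[0,1]$, and $\kappa\ge0$ is smooth and $1$-periodic with mean one. Then $b$ has mean zero in $s$, and $-a_i\le b\le a_j$. Let $\chi$ increase to $1$ on $\{a>0\}$ and let $\kappa$ concentrate at the integers. For almost every $(x,s)$ the pair $(a_i+b,a_j-b)$ then tends to $(a,0)$ or $(0,a)$. By dominated convergence, we can fix $\chi$ and $\kappa$ so that
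\begin{equation}\label{eq:small}
\int\!\!\int_0^1\min(a_i+b,\,a_j-b)\,ds\,dx<\eps/N^2 .
\end{equation}

Apply Step 1 with $w=w_i$ and $w'=w_j$. By \eqref{eq:wave}, $g+h_\lambda$ has the form \eqref{eq:repr} with $a_i,a_j$ replaced by $a_i+b(x,\lambda\theta\cdot x)$ and $a_j-b(x,\lambda\theta\cdot x)$. The remainder changes by $O(1/\lambda)$ on a fixed compact subset of $\Omega$. For large $\lambda$ it stays positive with integral less than $\eps$, and so $g+h_\lambda\in\mathcal G$.

As $\lambda\to\infty$, each new overlap converges to the integral in which the fast variable $s=\lambda\theta\cdot x$ is averaged over $[0,1]$. For the pair $(i,j)$ this limit is the left side of \eqref{eq:small}. For every other pair it is at most the old overlap, because $\min$ is concave and $b$ has mean zero. For large $\lambda$ we thus gain the inequality $m_{ij}<\eps/N^2$ and keep all such inequalities obtained earlier. Treat the finitely many pairs in turn. Since $h_\lambda\to0$ weakly, the final density $g'\in\mathcal G$ can be kept in any given weak neighborhood of $g$.

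For the final coefficients, let $i(x)$ be the first index maximizing $a_i(x)$, and put $T(x)=w_{i(x)}$. Then
$$F(g')\le\int R+r+\int\sum_{j\ne i(x)}a_j(x)\,dx\le\int R+r+\sum_{i<j}m_{ij}<3\eps .$$
As $\eps$ is arbitrary, the claim follows.

\smallskip\textit{Step 3: almost $D$-dimensional plans are dense.} For $0<\eps<1/3$, let $\mathcal O_\eps$ consist of those $\sigma\in\mathcal X$ that give mass greater than $1-3\eps$ to some finite union of open balls whose radii satisfy $\sum r_l^{D+\eps}<\eps$. This set is open.

To see that it is dense, fix $g\in\mathcal G$ and $\tau\in(0,1)$. By Vitali's theorem and the continuity of $g$, there is a finite sum $\mu=\sum c_l\omega_{B_l}\le(1-\eps)g$ with $c_l>0$ and mass greater than $1-2\eps$, where the balls have radii less than $\tau$ and their concentric triples lie in $\Omega$. Replace each $\omega_{B_l}$ by the corresponding translated and dilated copy of $\tilde\omega$ from Lemma~\ref{lem:dim}, and call the result $\tilde\mu$. Let $\varphi_\delta$ be a mollifier on $\R^{2D}$ of radius $\delta$, and put $h=\varphi_\delta*(\tilde\mu-\mu)$. Then $h\sim_10$. For small $\delta$ we have $h\in C_c^\infty(\Omega)$ and $\varphi_\delta*\mu<g$ on $\Omega$, whence $g+h>\varphi_\delta*\tilde\mu$ there.

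The average of $g+h$ and its reflection in $y$ therefore belongs to $\mathcal G$. It gives mass at least $(1-2\eps)(1-\eps)>1-3\eps$ to a union of $O(\delta^{-D})$ balls of radius $2\delta$, so it lies in $\mathcal O_\eps$ for small $\delta$. Its $1$-Wasserstein distance from $g$ is at most $3\tau$, because mass is moved only from each $B_l$ to its double. This proves density.

\smallskip\textit{Step 4: the generic plan.} By Baire's theorem, some $\sigma\in\mathcal X$ lies in $\{F<2^{-n}\}\cap\mathcal O_{2^{-n}}$ for all $n\ge2$. Let $(X_0,X_1)\sim\sigma$, and let $X_1'$ be a conditionally independent copy of $X_1$ given $X_0$. Since $d$ satisfies the triangle inequality, $\E\,d(X_1,X_1')\le2F(\sigma)=0$. So for almost every $x$ the conditional law of $X_1$ is carried by a pair $\pm T(x)$. A Borel choice of $T$ is the conditional mean of the lexicographically larger of $\pm X_1$. The two signs have equal weight, because $\sigma$ is even in $y$.

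Let $E_n$ be the union of balls witnessing $\sigma\in\mathcal O_{2^{-n}}$. Then $\limsup_nE_n$ has full $\sigma$-measure and zero $\mathcal H^s$-measure for each $s>D$. Its dimension is at least $D$, since $p_0$ has a density.
\end{proof}

Symmetry is needed only piece by piece, which gives the general case.

\begin{theorem}[On the Collapse in Every Dimension $D\ge2$]\label{thm:all}
Let $D\ge2$ and let $\pi$ be regular. The inverse problem has a solution $\pi'\sim_1\pi$ that is carried by the graphs of countably many continuous maps $\R^D\to\R^D$, and by a set of Hausdorff dimension $D$. A solution carried by countably many Lipschitz graphs exists if and only if $D$ is even.

If $D\ge3$ and $\pi=p_0\otimes p_1$, where $p_0$ is a nondegenerate Gaussian and $p_1$ is a mixture of $N$ nondegenerate Gaussians, then some solution is carried by the graphs of $2N$ Borel maps.
\end{theorem}
\begin{proof}
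Theorems~\ref{thm:even} and~\ref{thm:odd} give the case of even $D$ and the claim about Lipschitz graphs. Let $D\ge3$. By Lemma~\ref{lem:dec}, $\pi$ is a countable mixture of uniform distributions on cubes. After a translation, Theorem~\ref{thm:two} applies to each of them. Let $\pi'$ be the same mixture of the resulting plans. By the theorems of Lusin and Tietze, each Borel graph is covered by countably many continuous graphs, apart from a part lying over a $p_0$-null set. For the last claim, apply Theorem~\ref{thm:two}, again after a translation, to the product of $p_0$ with each component of $p_1$.
\end{proof}

A single map never suffices. Indeed, $\E|X_1|^2-\E|X_0+v_0^\pi(X_0)|^2$ is the mean conditional variance of $X_1$ given $X_0$. It is the same for all solutions and is positive for a regular plan. The next theorem shows that solutions also share the conditional probabilities of \key{separated modes}, up to a small error.

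\begin{theorem}[On the Preservation of Separated Modes]\label{thm:modes}
Let $p_0,p_1\in\mathcal P_{\rm exp}(\R^D)$, and let $p_0$ have a bounded density. Let $w_1,\dots,w_N\in\R^D$ be such that any $D+1$ or fewer of them are affinely independent. Let $W$ be the first of these points nearest to $X_1$. For $\pi\in\Pi(p_0,p_1)$ and a solution $\pi'$, put
$$c_j(x)=p_0(x)\big[\pi(W=w_j\,|\,X_0=x)-\pi'(W=w_j\,|\,X_0=x)\big].$$
Then, with $C$ depending only on the points $w_j$,
$$\sum_{j=1}^N\|c_j\|_{L^2}^2\le C\,\|p_0\|_\infty\,\E\big[|X_1-W|^2(1+|X_1|)^{2N}\big].$$
\end{theorem}
\begin{proof}
Since $\E[X_1|X_t]=X_t+(1-t)v_t^\pi(X_t)$, the vector $\E[(1,X_1)e^{i\xi\cdot(X_0+sX_1)}]$ is the same under $\pi$ and $\pi'$ for all $\xi$ and all $s\ge0$. Differentiate at $s=0$. With $\theta=\xi/|\xi|$, we find that the same is true of $\E[H_\theta(X_1)e^{i\xi\cdot X_0}]$, where
$$H_\theta(y)=\big((\theta\cdot y)^m(1,y)\big)_{0\le m<N}.$$
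Write $H_\theta=A_\theta\Psi$, where $\Psi(y)$ lists the monomials of degree at most $N$ and the matrices $A_\theta$ are uniformly bounded. Let $e(x)$ be $p_0(x)$ times the difference between the values of $\E[\Psi(X_1)-\Psi(W)\,|\,X_0=x]$ under $\pi$ and under $\pi'$. Then, using Jensen's inequality for the second relation,
$$\sum_j\hat c_j(\xi)H_\theta(w_j)=-A_\theta\hat e(\xi),\qquad \|e\|_{L^2}^2\le4\|p_0\|_\infty\,\E|\Psi(X_1)-\Psi(W)|^2 .$$

For every unit $\theta$ the vectors $H_\theta(w_j)$ are linearly independent. Indeed, suppose $\sum_j\alpha_jH_\theta(w_j)=0$. Polynomial interpolation in $\theta\cdot y$ gives $\sum_{j:\,\theta\cdot w_j=s}\alpha_j(1,w_j)=0$ for each $s$. The points $w_j$ on any one hyperplane are affinely independent, so all $\alpha_j$ vanish. By compactness of the sphere, $\sum_j|\hat c_j(\xi)|^2\le C|\hat e(\xi)|^2$ for all $\xi\neq0$. Plancherel's theorem and the bound $|\Psi(y)-\Psi(w_j)|\le C|y-w_j|(1+|y|)^N$ finish the proof.
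\end{proof}

Take $\pi=\mathcal N(0,I)\otimes\frac1N\sum_j\mathcal N(w_j,r^2I)$ with such points, and let $r\to0$. The right side of the estimate tends to zero, while $\pi(W=w_j|X_0=x)\to1/N$ uniformly in $x$. A plan on fewer than $N$ graphs misses a mode at almost every $x$, so for small $r$ it is not a solution. Hence the number $2N$ in Theorem~\ref{thm:all} is optimal up to a factor of two, and no number of maps depending only on $D$ works for all regular plans. The four points $\pm e_1,\pm e_2$ show that Theorem~\ref{thm:two} fails for $D=2$.

Finally, we examine the role of semicontinuity. The FM data depend on $D+1$ variables and a density on $2D$, so one might expect non-uniqueness for all densities when $D\ge2$. In fact there is \key{generic uniqueness} in every dimension. Call a plan \textit{identifiable} if no other plan has the same path $\{p_t^\pi\}_{t\in[0,1]}$.

\begin{theorem}[On Generic Uniqueness in Total Variation]\label{thm:generic}
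Let $D\ge1$ and let $p_0,p_1\in\mathcal P_{\rm exp}(\R^D)$ have densities. In the total variation metric, the identifiable plans form a dense $G_\delta$ subset of $\Pi(p_0,p_1)$. The same holds within the closed subspace of plans that have a density.
\end{theorem}
\begin{proof}
Let $O\subset\R$ be open and dense, and put
$$\Lambda=(\R\setminus O)^D,\qquad E=\{(x,y):(x+y)/2\in\Lambda\}.$$
We first show that every plan carried by $E$ is identifiable. Any plan with the same path is also carried by $E$. Let $Q$ be a product of bounded open intervals with endpoints in $O$. Then $Q\cap\Lambda$ is compact, so there is $\chi\in C_c^\infty(Q)$ equal to $1$ near it. This function is locally constant near $\Lambda$. Hence, for plans carried by $E$,
$$\frac{d^n}{dt^n}\Big|_{t=1/2}\E\big[\chi(X_t)(\xi\cdot X_t)^n\big]=n!\,\E\big[\mathbf 1_Q(X_{1/2})\,(\xi\cdot(X_1-X_0))^n\big].$$
The left side depends only on the path. Since $X_1-X_0$ has an exponential moment, these numbers determine its law on the event $\{X_{1/2}\in Q\}$. The boxes $Q$ are stable under intersection and generate the Borel sets. So the law of $(X_{1/2},X_1-X_0)$, and with it the plan, is determined.

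To prove density, put $\gamma=p_0\otimes p_1$. Replacing $\pi$ by $(1-\eps)\pi+\eps\gamma$, we may assume $\pi\ge\eps\gamma$. Fix $0<\tau\le\eps/2$. Choose a countable dense subset of $\R$ containing no atom of any coordinate of $X_{1/2}$. By outer regularity, it has an open neighborhood $O$ of arbitrarily small length for which $\pi(E^c)\le\tau$. Since $p_0$ and $p_1$ have densities, a small enough length ensures
$$p_1\{y':(x,y')\notin E\}\le\tfrac16,\qquad p_0\{x':(x',y)\notin E\}\le\tfrac16\qquad\text{for all }x,y.$$
In particular, $\gamma(E^c)\le\frac16$. Let $\gamma_{x,y}$ be $\gamma$ conditioned on the set of those $(x',y')\in E$ for which $(x,y')\in E$ and $(x',y)\in E$. This set has $\gamma$-measure at least $\frac12$, so $\gamma_{x,y}\le2\gamma|_E$. Define
$$\tilde\pi=\pi|_E+\int_{E^c}\!\int\big(\delta_{(x,y')}+\delta_{(x',y)}-\delta_{(x',y')}\big)\,d\gamma_{x,y}(x',y')\,d\pi(x,y).$$
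The subtracted measure is at most $2\tau\gamma|_E\le\pi|_E$, so $\tilde\pi\ge0$. The integrand has the marginals of $\delta_{(x,y)}$, so $\tilde\pi\in\Pi(p_0,p_1)$. Moreover, $\tilde\pi$ is carried by $E$, and $|\tilde\pi-\pi|$ has mass at most $4\tau$. Each of the two added measures is at most $2\gamma$, so $\tilde\pi$ has a density whenever $\pi$ does.

It remains to check the $G_\delta$ property. Fix a metric for weak convergence on the compact set $\Pi(p_0,p_1)$. The plans that share their path with some plan at distance at least $1/n$ form a weakly closed set, which is therefore closed in total variation. The identifiable plans are the complement of the union of these sets.
\end{proof}

For Gaussian marginals and $\pi=\gamma$, the proof gives identifiable plans $\tilde\pi\le5\gamma$ arbitrarily close to the independent one. They satisfy the decay condition in the definition of a regular plan. So semicontinuity cannot be omitted from Theorems~\ref{thm:even} and~\ref{thm:all}.

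\vspace{1mm}
\noindent\textbf{Conclusion.} For $D\ge2$ the inverse FM problem has a unique solution for a generic integrable density, yet every regular plan has a collapsed solution. The parity of $D$ decides whether Lipschitz maps can realize it. Matching the path and the field exactly preserves the target distribution and well-separated modes in general position, but it does not guarantee a continuum of outputs for a given input. This concerns distillation with a free plan and an unconditional field; methods that impose independence, or condition the field on $X_0$, use more information. We have not determined the best H\"older regularity of the maps in odd dimensions, nor whether training reaches collapsed solutions in practice.

\small
\begin{thebibliography}{99}

\bibitem{bfs} M.~Bernot, A.~Figalli, F.~Santambrogio. Generalized solutions for the Euler equations in one and two dimensions. \textit{J. Math. Pures Appl.}, 91:137--155, 2009.

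\bibitem{brenier} Y.~Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \textit{J. Amer. Math. Soc.}, 2:225--255, 1989.

\bibitem{dm} B.~Dacorogna, P.~Marcellini. General existence theorems for Hamilton--Jacobi equations in the scalar and vectorial cases. \textit{Acta Math.}, 178:1--37, 1997.

\bibitem{dls} C.~De~Lellis, L.~Sz\'ekelyhidi~Jr. The Euler equations as a differential inclusion. \textit{Ann. of Math.}, 170:1417--1436, 2009.

\bibitem{federer} H.~Federer. \textit{Geometric Measure Theory}. Springer, 1969.

\bibitem{ibmd} N.~Gushchin, D.~Li, D.~Selikhanovych, E.~Burnaev, D.~Baranchuk, A.~Korotin. Inverse bridge matching distillation. In \textit{ICML}, 2025. arXiv:2502.01362.

\bibitem{john} F.~John. The ultrahyperbolic differential equation with four independent variables. \textit{Duke Math. J.}, 4:300--322, 1938.

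\bibitem{kp} A.~Korotin, G.~Pammer. On the inverse flow matching problem in the one-dimensional and Gaussian cases. arXiv:2512.23265.

\bibitem{liu} X.~Liu, C.~Gong, Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. In \textit{ICLR}, 2023.

\bibitem{zz} R.~Zhang, X.~Zheng. When does flow matching identify the coupling? arXiv:2612.50449.

\bibitem{yz} Y.~Zhang. Correcting stochastic sampling in coupled flow matching. arXiv:2612.40989.

\end{thebibliography}
\end{document}
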